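# Two Metrics Cannot Beat 94.2%: The Universal Metrics Game on Binary Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbe and Pulikkoonattu showed that two fixed additive metrics and the uniform input attain 94.2% of the capacity of every compound channel with binary input and output. We study how far this can be improved on the same channels, with real-valued metrics and ties counted as errors. For two fixed metrics the constant is optimal, even if the transmitter knows the compound set and uses an arbitrary code. When the optimal input is non-uniform, there are compound sets on which no finite family of metrics achieves capacity, even if it is tuned to the set and the code is arbitrary. We also consider the game in which the transmitter chooses its input distribution knowing only the optimal one, and is paid the random coding rate. Its value is 94.59% for three fixed metrics and $1-\Theta(K^{-2/3})$ for $K$ fixed metrics.

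## I. Introduction

We consider a receiver that is built before anything is known about the channel. The transmitter is designed later, and may know a set to which the channel belongs. All channels in this paper are memoryless with binary input and output (BMCs). We ask what fraction of capacity such a receiver can guarantee when it computes only $K$ additive metrics.

### A. Universality

The capacity of a compound set $\mathcal S$ is $C(\mathcal S)=\max_P\inf_{W\in\mathcal S}I(P,W)$ [3]. On a binary input, the uniform distribution attains at least the fraction
$$\alpha=\tfrac e2\ln 2=0.9420\ldots$$
of the capacity of every channel [6], [7]. The maximum mutual information decoder attains $C(\mathcal S)$ without knowing $\mathcal S$, but its score is not additive. The same holds for the decoders of [11], [12], which compete with a whole class of metrics.

### B. Linearity

A generalized linear decoder gives each codeword the largest of $K$ additive scores, so it can be run as $K$ ordinary decoders. Abbe and Zheng [2] showed that metrics tuned to $\mathcal S$ achieve $C(\mathcal S)$ when $\mathcal S$ is a finite union of one-sided sets.

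Abbe and Pulikkoonattu [1] found that, under the uniform input, two fixed metrics achieve the mutual information of every BMC. Their decoder therefore guarantees $\alpha C(\mathcal S)$, and it achieves $C(\mathcal S)$ when the optimal input is uniform. In the note after their Corollary 2, they suggest that two metrics might also reach 100% for non-uniform optimal inputs.

### C. Limits of linear universal decoders

In [1] the whole 5.8% loss comes from the input distribution, so one might expect an informed transmitter to recover it. We prove the following.

1. For any two fixed metrics and arbitrary codes, the guarantee cannot exceed $\alpha$ (Theorem 1).
2. The suggestion of [1] fails. Ten channels can keep every pair of metrics below capacity, and one infinite set does so for every finite family, for arbitrary codes (Theorem 2).
3. Suppose the transmitter chooses its input distribution knowing only the optimal one, and is paid the random coding rate. Then three fixed metrics guarantee exactly $0.9459\ldots$ (Theorem 3), and $K$ fixed metrics guarantee $1-\Theta(K^{-2/3})$ (Theorem 4).

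To our knowledge, the guarantee of [1] had been neither improved nor shown to be optimal. The random coding rate is not in general the mismatch capacity, even for binary inputs [8], and the converses of [9], [10] treat a given channel and metric. We therefore prove the converses for arbitrary codes directly. One step uses the known fact that the output of a capacity-achieving code is close to i.i.d. [14], [15].

Section II fixes notation and recalls known results. Section III defines the games, and Section IV contains the results and proofs.

## II. Known results for BMCs

Logarithms are natural, $\bar p=1-p$, $h$ is the binary entropy, and $g(p)=-p\ln p$. An input distribution is identified with $p=P(1)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

We describe a joint distribution $\mu$ by
$$p=\mu_X(1),\qquad q=\mu_Y(1),\qquad v=\mu(1,1)-pq .$$
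Its posteriors are $\theta_1=p+v/q$ and $\theta_0=p-v/\bar q$. For fixed $p$, put $\varphi(z)=D(p+z\|p)$. The mutual information of $\mu$ is
$$I(\mu)=J(q,v)=q\,\varphi(v/q)+\bar q\,\varphi(-v/\bar q).$$
The Pinsker and chi-square bounds give
$$2z^2\le\varphi(z)\le \frac{z^2}{p\bar p},\qquad \frac{2v^2}{q\bar q}\le J(q,v)\le\frac{v^2}{p\bar pq\bar q}.\tag{1}$$

A family $d=(d_1,\dots,d_K)$ of real-valued metrics has the *score* $F(\mu)=\max_k\mathbb E_\mu d_k$. The decoder outputs the codeword whose joint type with the received word has the largest score, and a tie is an error. A metric is *active* at $\mu$ if it attains $F(\mu)$. For fixed marginals, $\mathbb E_\mu d_k$ is affine in $v$, with slope
$$s_k=d_k(1,1)+d_k(0,0)-d_k(0,1)-d_k(1,0).$$

Let $C_d(\mathcal S)$ be the supremum of the limiting rates of code sequences whose average error under this decoder tends to zero uniformly on $\mathcal S$. The random coding rate on $W$, with $\mu_0=p\circ W$, is
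$$I_{\rm MIS}(p,W,d)=\min\{I(\mu):\ \mu\text{ has the marginals of }\mu_0,\ F(\mu)\ge F(\mu_0)\}.$$
See [4], [5] and [2, Lemma 3]. (Lemma 1 of [1] prints the resulting minimum over $k$ as a maximum.) For compact $\mathcal S$,
$$C_d(\mathcal S)\ge\inf_{W\in\mathcal S}I_{\rm MIS}(p,W,d).\tag{2}$$

We recall why one code serves the whole set. As a function of $\mu_0$, $I_{\rm MIS}$ is lower semicontinuous. So if $R$ is below the right side of (2), then $I_{\rm MIS}$ exceeds $R$ by a fixed margin near $\{p\circ W:W\in\mathcal S\}$. Consider a random constant composition code of rate $R$. Given the joint type $\nu$ of the sent and received words, its error probability is at most $\mathrm{poly}(n)e^{-n(I_{\rm MIS}(\nu)-R)}$ and does not depend on $W$. Summing over the types in the neighbourhood gives the required code.

We also use Marton's inequality [13]. If $Z$ has a product law on $\{0,1\}^n$, then any $Y$ can be coupled with $Z$ so that $\mathbb E\,d_H(Y,Z)\le\sqrt{nD(P_Y\|P_Z)/2}$.

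## III. Problem statement

### A. The $\Gamma$ and $\gamma$ games

In both games the receiver moves first and chooses $K$ metrics. In the first game, nature announces a compact set $\mathcal S$ of positive capacity, and the transmitter chooses any code:
$$\Gamma_K=\sup_d\ \inf_{\mathcal S}\ \frac{C_d(\mathcal S)}{C(\mathcal S)} .$$

The second game merges the $\alpha$ and $\beta$ games of [1]. Nature announces a target input $p^*$, the transmitter chooses an input $p$, and nature chooses a channel with $I(p^*,W)>0$:
$$\gamma_K=\sup_d\ \inf_{p^*\in[1/e,\,1-1/e]}\ \sup_p\ \inf_W\ \frac{I_{\rm MIS}(p,W,d)}{I(p^*,W)} .$$

Every compound set has an optimal input in $[1/e,1-1/e]$, by Lemma 1 below. Hence (2) gives $\Gamma_K\ge\gamma_K$. The strategy of [1] is to answer $p=1/2$ to every target, and it shows that $\gamma_2\ge\alpha$.

## IV. Results

### A. Usable input distributions

Let $Z_t$ be the channel with $W(1|1)=t$ and $W(1|0)=0$. Let $Z_t'$ be the same channel with its inputs exchanged. Uniformly in $p$,
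$$I(p,Z_t)=t\,g(p)+O(t^2),\qquad I(p,Z_t')=t\,g(\bar p)+O(t^2).\tag{3}$$
The next lemma is a form of the extremality of these channels found in [6], [7].

**Lemma 1.** For $p,p^*\in(0,1)$,
$$\inf_W\frac{I(p,W)}{I(p^*,W)}=\rho(p,p^*):=\min\Big\{\frac{g(p)}{g(p^*)},\frac{g(\bar p)}{g(\bar p^*)}\Big\}.$$
The first ratio is a lower bound when $p\ge p^*$, and the second when $p\le p^*$.

*Proof.* Write $I(p)=I(p,W)$. The function
$$-pI''(p)=\sum_y\frac{p\,(W(y|1)-W(y|0))^2}{\bar pW(y|0)+pW(y|1)}$$
is non-decreasing, and $-pg''(p)=1$. So $I-\frac{I(p^*)}{g(p^*)}g$ is first convex and then concave. It vanishes at $0$, $p^*$ and $1$, so it is non-negative on $[p^*,1]$. Exchanging the inputs treats $p\le p^*$, and (3) gives equality. ∎

The function $g$ is concave, with maximum $1/e$ at $1/e$. Consequently
$$\rho(p,p^*)\le1-c|p-p^*|\quad\text{for }p^*\in[0.4,0.45],\tag{4}$$
$$\rho(p,p^*)\ge1-C|p-p^*|\quad\text{for }p,p^*\in[1/3,2/3].\tag{5}$$

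**Definition 1.** An input $p\in(0,1)$ is *neutral* for $d$ if, for every $q\in(0,1)$, some metric with $s_k>0$ and some metric with $s_l<0$ are active at $(p,q,0)$.

If $p$ is not neutral, then $F(p,q,v)\le F(p,q,0)$ for some $q$ and some small $v\ne0$. The corresponding channel has $I_{\rm MIS}=0$, so only neutral inputs have a positive payoff in the $\gamma$ game.

**Lemma 2.** A family of $K$ metrics has at most $K-1$ neutral inputs.

*Proof.* At $v=0$, $\mathbb E_\mu d_k$ is affine in $p$, with slope $s_kq$ plus a constant. Call $q$ *generic* if these slopes differ whenever $s_k\ne s_l$. All but finitely many $q$ are generic. For a generic $q$, every neutral input is a breakpoint of $p\mapsto F(p,q,0)$, which is a maximum of $K$ affine functions. ∎

### B. Two metrics

The next lemma takes the place of the random coding formula when the code is arbitrary.

**Lemma 3.** Suppose a sequence of codes has rates tending to $R>0$ and error tending to zero uniformly on $\mathcal S$ under the decoder $d$. Then there is an input $p$ with the following properties.

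(a) $I(p,W)\ge R$ for all $W\in\mathcal S$.

(b) If $W\in\mathcal S$ and $p\circ W=(p,q,v)$, then some metric active at $p\circ W$ has $s_kv>0$.

(c) If $W,W'\in\mathcal S$ have the same output distribution under $p$, and $I(p,W)=I(p,W')=R$, then $F(p\circ W)=F(p\circ W')$.

*Proof.* Let $\epsilon_n$ be the worst error on $\mathcal S$. Choose integers $L_n\to\infty$ with $L_n\le n$ and $L_n\epsilon_n\to0$. Split $[0,1]$ into $L_n$ equal intervals, and keep the codewords whose composition lies in the most populated one. The limiting rate is unchanged, and the error is at most $L_n\epsilon_n$. Along a subsequence, all remaining compositions converge uniformly to some $p$.

Part (a) follows from Fano's inequality and the concavity of $I(\cdot,W)$. In particular $v\neq0$ in (b).

For (b), exchange the outputs if necessary so that $v>0$. Suppose every active metric has $s_k\le0$. For all but $n+1$ messages, the codeword $x$ has a competitor $x'$ of exactly the same composition. The difference $\langle x,Y\rangle-\langle x',Y\rangle$ is a difference of independent binomials with the same number of trials and parameters $W(1|1)>W(1|0)$. It is therefore non-negative with probability at least $1/2$.

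With probability tending to one, a metric $d_k$ that is maximal for $(x,Y)$ is active at $p\circ W$. Under this metric, the total score of $x'$ minus that of $x$ is $s_k(\langle x',Y\rangle-\langle x,Y\rangle)$. So the error is at least $1/2-o(1)$, a contradiction.

For (c), let $Z$ be i.i.d. with the common output distribution $Q$. Let $Y$ be the output of the code through $W$. By Fano's inequality,
$$D(P_Y\|Q^n)=\mathbb E\,D(W^n(\cdot|X)\|Q^n)-I(X;Y)=nR-nR+o(n)=o(n).$$
Let $\Phi(y)$ be the largest score of any codeword against $y$. It is bounded, and changing one symbol of $y$ changes it by $O(1/n)$. Marton's inequality gives $\mathbb E\Phi(Y)=\mathbb E\Phi(Z)+o(1)$. Since decoding is reliable, $\mathbb E\Phi(Y)\to F(p\circ W)$. Thus $\mathbb E\Phi(Z)\to F(p\circ W)$, and the same holds for $W'$. ∎

**Theorem 1.** $\Gamma_2=\gamma_2=\alpha$. Moreover, $\Gamma_K\le1-c/K$ for every $K$.

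So the decoder of [1] is the best fixed pair of metrics, and knowledge of $\mathcal S$ at the transmitter adds nothing in the worst case.

*Proof.* Fix $d$ and $p^*\in[1/e,1-1/e]$, and put
$$\mathcal S(p^*,r)=\{W:I(p^*,W)\ge r\}.$$
This set is compact and has capacity at least $r$. Suppose $C_d(\mathcal S(p^*,r))>\gamma r$ for all small $r$, where $\gamma>0$. We claim that some neutral $p$ has $\rho(p,p^*)\ge\gamma$.

Let $p_r$ be given by Lemma 3, and let $p_r\to p$ along a sequence $r\to0$. Apply part (a) to the channels $Z_t$ and $Z'_{t'}$ whose mutual information under $p^*$ equals $r$. By (3), $p\in(0,1)$ and $\rho(p,p^*)\ge\gamma$.

Now fix $q\in(0,1)$ and a small $v\ne0$. For small $r$, the channel with joint distribution $(p_r,q,v)$ belongs to $\mathcal S(p^*,r)$. By part (b), a metric with $s_kv>0$ is active there. Let $r\to0$, and then let $v\to0$ from either side. There are finitely many metrics, and each is active on a closed set. Hence $p$ is neutral, which proves the claim.

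For $K=2$ there is at most one neutral $p$. If there is none, the guarantee is zero. If $p\ge1/2$, take $p^*=1/e$, so that $\rho(p,p^*)\le e\,g(1/2)=\alpha$. If $p\le1/2$, take $p^*=1-1/e$. Thus $\Gamma_2\le\alpha\le\gamma_2\le\Gamma_2$.

For general $K$, Lemma 2 gives a $p^*\in[0.4,0.45]$ at distance at least $c/K$ from all neutral inputs. Then (4) applies. ∎

### C. Metrics tuned to the compound set

**Theorem 2.** Let $p^*\in(1/e,1-1/e)$ with $p^*\ne1/2$, and let $r>0$ be sufficiently small. For every $K$ there is a set $\mathcal S_K\subset\mathcal S(p^*,r)$ of at most $6\lfloor K^2/4\rfloor+4$ channels such that:

- $C(\mathcal S_K)=r$, and $p^*$ is the unique optimal input;
- $C_d(\mathcal S_K)<r$ for every family $d$ of $K$ metrics.

Consequently $\mathcal S(p^*,r)$ has capacity $r$, and no finite family of metrics achieves it.

For $K=2$ this is a set of ten channels, which answers the note in [1] negatively.

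*Proof.* Write $p=p^*$, and assume $p<1/2$ by symmetry. Put in $\mathcal S_K$ the channels $Z_t$ and $Z'_{t'}$ of mutual information $r$. The derivatives of their mutual informations at $p$ are $tg'(p)+O(t^2)<0$ and $-t'g'(\bar p)+O(t'^2)>0$. All other channels of $\mathcal S_K$ will also have $I(p,W)=r$. By concavity, the capacity is $r$ and is attained only at $p$.

The function $J(q,-pq)=h(q)-\bar p\,h(q/\bar p)$ is strictly increasing. Let it equal $r$ at $q_0$. For small $r$,
$$J(q_0,\bar pq_0)\sim q_0\ln(1/p),\qquad r\sim q_0\ln(1/\bar p),$$
so $J(q_0,\bar pq_0)>r$. Hence on some interval $(q_0,q_1)$ the equation $J(q,v)=r$ has analytic solutions $v_-(q)<0<v_+(q)$. The solution $v_+$ is also analytic at $q_0$. The entry $m(q)=pq+v_-(q)$, which is $\mu(1,1)$, is positive and tends to $0$ as $q\downarrow q_0$.

We claim that $v_-$ is not a linear combination of $1$, $q$ and $v_+$. Otherwise $m$ extends analytically to $q_0$, with a zero of some order $j\ge1$. The other three entries of $\mu$ stay positive, so the equation $J=r$ expresses $m\ln m$ as a function analytic at $q_0$. But $m\ln m$ is asymptotic to a nonzero multiple of $(q-q_0)^j\ln(q-q_0)$, a contradiction.

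Let $V$ be the span of $1,q,v_+,v_-$ on $(q_0,q_1)$. Its dimension is at most four, and its nonzero elements have isolated zeros. We can therefore choose, one at a time, $3\lfloor K^2/4\rfloor+1$ values of $q$ so that no nonzero element of $V$ vanishes at four of them. Add to $\mathcal S_K$ the two channels $(p,q,v_\pm(q))$ for each chosen $q$.

Suppose $C_d(\mathcal S_K)=r$. A diagonal sequence of codes satisfies Lemma 3 with $R=r$, and part (a) forces its input to be $p$. By (b), each chosen $q$ has a metric $k$ active at $v_+$ and a metric $l$ active at $v_-$, with $s_k>0>s_l$. There are at most $\lfloor K^2/4\rfloor$ such pairs, so one pair serves four values of $q$. By (c), a function of the form
$$s_kv_+(q)-s_lv_-(q)+\text{affine}(q)$$
vanishes at these four values. By the claim it is a nonzero element of $V$, a contradiction. ∎

### D. Three metrics

For $0<p\le1/2$, define
$$\Lambda_1(p)=e\,g(p),\qquad \Lambda_2(p)=\frac{2\bar p\,D(2p\|p)}{\ln2}.$$

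**Theorem 3.** $\displaystyle\gamma_3=\max_{0<p\le1/2}\min\{\Lambda_1(p),\Lambda_2(p)\}$.

Numerically, the value is $0.9459$, attained near $p=0.4954$. In particular $\Gamma_3>\alpha$.

*Proof of achievability.* Put $p_1=p$ and $p_2=\bar p$. Every affine function of $\mu$ is the expectation of a metric. Writing $m=\mu(1,1)$, take the three functions
$$m,\qquad 2p_1q-m+2(p_1-\mu_X(1)),\qquad 2p_2q-m+2(\mu_X(1)-p_2).$$
At the input $p_j$ their maximum is $p_jq+|v|$. By symmetry it suffices to treat $p^*\le1/2$, and we answer with $p$. Then $I_{\rm MIS}=\min\{J(q,v),J(q,-v)\}$, where the second term is omitted if $-v$ is infeasible.

The ratio
$$\frac{\varphi''(z)}{\varphi''(-z)}=\frac{p\bar p-z^2-(1-2p)z}{p\bar p-z^2+(1-2p)z}$$
is at most $1$ and non-increasing on $(0,p)$. Thus $\Delta(z)=\varphi(z)-\varphi(-z)$ is concave on $[0,p]$. Applying the monotone form of l'Hôpital's rule twice gives
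$$1\ge\frac{\varphi(z)}{\varphi(-z)}\ge\beta:=\frac{\varphi(p)}{\varphi(-p)}\qquad(0<z\le p).$$
It follows that $I_{\rm MIS}\ge\beta I(p,W)$. Note that $\Lambda_2=\beta\,g(\bar p)/g(1/2)$.

If $I_{\rm MIS}=I(p,W)$, Lemma 1 bounds the payoff below by $\min\{\Lambda_1,\ g(\bar p)/g(1/2)\}$, which suffices.

Otherwise, exchange the outputs if necessary so that $v>0$. Then
$$0<J(q,v)-J(q,-v)=q\Delta(v/q)-\bar q\Delta(v/\bar q).$$
Since $\Delta(z)/z$ is non-increasing, $q>1/2$. Let $q_t$ be the output probability under the input $t$. It increases with $t$, and $q_{1/2}\ge q>1/2$. So $q_t\bar q_t\ge q_{1-t}\bar q_{1-t}$ for $t\le1/2$.

The second derivative of $I(t,W)$ is a negative constant divided by $q_t\bar q_t$. Hence $I(1-t,W)-I(t,W)$ is concave on $[0,1/2]$. It vanishes at both ends, so it is non-negative. Concavity of $I(\cdot,W)$ now gives $I(p^*,W)\le I(1/2,W)$. By Lemma 1, the payoff is at least $\beta\,g(\bar p)/g(1/2)=\Lambda_2$.

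*Proof of the converse.* Suppose three metrics guarantee $\gamma>\alpha$. The targets $1/e$ and $1-1/e$ force neutral inputs $p_1<1/2<p_2$ with $\gamma\le\Lambda_1(p_1)$ and $\gamma\le\Lambda_1(\bar p_2)$. By Lemma 2 there are no others. By symmetry, assume that the target $1/2$ is answered with $p_1$. It remains to show that $\gamma\le\Lambda_2(p_1)$.

For generic $q$, both $p_1$ and $p_2$ are breakpoints of $F(\cdot,q,0)$. So we can label the metrics $d_0,d_1,d_2$ so that $d_0$ and $d_j$ are active at $(p_j,q,0)$, with $s_0s_j<0$. One labeling holds for infinitely many $q$, and the ties are affine conditions in $q$. It therefore holds for all $q$.

The difference $\mathbb E_\mu(d_2-d_0)$ vanishes on all product distributions with input $p_2$. Hence it has the form
$$c_0\,\bar q(\theta_0-p_2)+c_1\,q(\theta_1-p_2).$$
It is non-positive on the product distributions with input $p_1$, so $c_0,c_1\ge0$. At the input $p_1$ we therefore have
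$$F(p_1,q,v)\ge F(p_1,q,0)+\max\{s_0v,s_1v\},$$
with equality whenever $\theta_0,\theta_1\le p_2$.

Take $Z_t'$ with $t$ small. Its posteriors are $0$ and $p_1+O(t)$, so equality holds. By exchanging its outputs if necessary, arrange that its $v$ has the sign of whichever of $s_0,s_1$ is smaller in absolute value. The distribution with $-v$ is feasible and scores at least as much. Its rare output has probability $t\bar p_1$ and posterior $2p_1$, so
$$I_{\rm MIS}\le t\bar p_1D(2p_1\|p_1)+O(t^2).$$
Dividing by $I(1/2,Z'_t)\sim t\,g(1/2)$ gives $\gamma\le\Lambda_2(p_1)$. ∎

### E. Many metrics

**Theorem 4.** For every $K\ge1$,
$$cK^{-2/3}\le1-\gamma_K\le CK^{-2/3}.$$

A loss of $\epsilon$ requires about $\epsilon^{-1}$ neutral inputs. Each of them requires about $\epsilon^{-1/2}$ metrics to handle rare outputs, and these metrics can hardly be shared. The upper bound shows that all other channels cost no more, with no logarithmic factor.

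**Definition 2.** A function $G$ is *$\delta$-faithful* to $\phi\ge0$ on a set if, for $\mu,\mu'$ in the set,
$$\phi(\mu')<(1-\delta)\phi(\mu)\ \Longrightarrow\ G(\mu')<G(\mu).$$

We say *faithful at $(p,q)$* when $\phi=I$ and the set consists of the distributions with these marginals. For the score $F$, this means exactly that $I_{\rm MIS}\ge(1-\delta)I$ there. Faithfulness is preserved by finite maxima, positive scaling and the addition of constants.

**Lemma 4.** There is $z_0>0$ such that the following hold for all $p\in[1/3,1/2]$, with $\kappa=(1-2p)/(3p\bar p)$.

(a) The equation $\varphi(\chi(z))=\varphi(-z)$ defines an increasing analytic function $\chi$ on $[0,z_0]$, with $\chi(0)=0$, $\chi'(0)=1$, $\chi(z)\le2z$ and $c(1-2p)\le\chi''\le C$.

(b) Its inverse is $z\,\omega(z)$, where $\omega(z)=1-\kappa z+\kappa^2z^2+O(z^3)$.

(c) For $\epsilon\le Z\le z_0$, there is a maximum $\tilde\chi$ of $O(\sqrt{Z/\epsilon})$ affine functions with $\chi\le\tilde\chi\le(1+C\epsilon)\chi$ on $[0,Z]$. It has the sign of its argument on all of $\mathbb R$.

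*Proof.* The function $z\sqrt{\varphi(z)/z^2}$ is analytic in $(p,z)$ near $z=0$ and has positive derivative there. So $\chi$ exists and is jointly analytic. We have
$$2p\bar p\,\varphi(z)=z^2-\kappa z^3+O(z^4).\tag{6}$$
Comparing the coefficients of $z^3$ and $z^4$ in $\varphi(-z\omega(z))=\varphi(z)$ gives (b).

At $p=1/2$, $\chi$ is the identity. Hence $\chi''$ is $1-2p$ times an analytic function, whose value at $z=0$ is $2/(3p\bar p)$. This gives (a).

For (c), use the chords of $\chi$ between consecutive points of $\{i^2\epsilon:i^2\epsilon<Z\}\cup\{Z\}$. On $[i^2\epsilon,(i+1)^2\epsilon]$ the error is at most $C(z-i^2\epsilon)((i+1)^2\epsilon-z)\le C\epsilon z$. The chords have positive slopes and non-positive intercepts, and the first passes through the origin. ∎

*Proof of the lower bound on $1-\gamma_K$.* Suppose $d$ guarantees $1-\epsilon$, with $\epsilon$ small. By (4), each target $p^*\in[0.4,0.45]$ is answered by a neutral $p$ with $|p-p^*|\le C\epsilon$. So at least $c/\epsilon$ different inputs are used, all in $[0.39,0.46]$. By (5), $F$ is $\delta$-faithful at $(p,q)$ for each of them and every $q$, with $\delta=C\epsilon$.

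Write $\mathbb E_\mu d_k=u_k(p)+q\,\ell_k(\theta_1)$, where
$$u_k(p)=p\,d_k(1,0)+\bar p\,d_k(0,0),$$
$$\ell_k(\theta)=\theta\,[d_k(1,1)-d_k(1,0)]+\bar\theta\,[d_k(0,1)-d_k(0,0)].$$
Let $\mathcal A(p)$ be the set of $k$ that maximize $u_k(p)$, and put $f(z)=\max_{k\in\mathcal A(p)}\ell_k(p+z)$. For small $q$,
$$F=\max_ku_k(p)+q\,f(v/q).$$
Also $J(q,qz)/q\to\varphi(z)$ as $q\to0$. Hence $f$ is $\delta$-faithful to $\varphi$. In particular, $0$ is its unique minimizer.

*Each $\mathcal A(p)$ is large.* For $z\in[z_0/2,z_0]$, faithfulness gives
$$f(\chi(z)-C\delta)<f(-z)<f(\chi(z)+C\delta).\tag{7}$$
The function $f$ has fewer than $|\mathcal A(p)|$ breakpoints. So some interval $E\subset[z_0/2,z_0]$ of length at least $z_0/(2|\mathcal A(p)|)$ is such that $f$ is affine on both $-E$ and $\chi(E)$.

Remove a length $C\delta$ from each end of $E$. On what remains, (7) places $\chi$ within $C\delta$ of an affine function. Since $\chi''\ge c$ for $p\le0.46$, a second difference shows that $|E|\le C\sqrt\delta$. Thus $|\mathcal A(p)|\ge c\epsilon^{-1/2}$.

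*Each metric lies in at most three of these sets.* The inputs $p$ with $k\in\mathcal A(p)$ form an interval. In its interior, $\mathcal A(p)=\{l:u_l\equiv u_k\}$ does not depend on $p$. For an input that is used, $\max_{l\in\mathcal A(p)}\ell_l(\theta)$ has the unique minimizer $\theta=p$. So at most one used input lies in the interior, and at most two are endpoints.

Together these give $3K\ge c\epsilon^{-3/2}$. ∎

The construction uses different metrics at high and low mutual information. The next lemma joins them.

**Lemma 5.** Let $\delta\le1/4$ and $r>0$. Suppose $H\le\phi$ everywhere, and $H\ge(1-\delta)\phi$ wherever $\phi\ge r$. Suppose $L\ge0$ is bounded and $\delta$-faithful to $\phi$ on $\{\phi\le2r\}$. Then $\max\{H-r,\eta L\}$ is $\delta$-faithful to $\phi$ whenever $\eta>0$ and $\eta\sup L<r/2$.

*Proof.* Let $\phi(\mu')<(1-\delta)\phi(\mu)$. If $\phi(\mu)\ge r$, then $H(\mu')<H(\mu)$. Otherwise $H(\mu')-r<0\le\eta L(\mu)$. If $\phi(\mu)\le2r$, then $L(\mu')<L(\mu)$. Otherwise $\eta L(\mu')<r/2\le H(\mu)-r$. So both terms at $\mu'$ are below the maximum at $\mu$. ∎

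We also use the standard arcsine grid of mesh $\tau\le1$. Its points are $\sin^2\big((i+\frac12)\frac{\pi}{2N}\big)$ for $0\le i<N=\lceil1/\tau\rceil$. For $\theta\in[0,1]$, the grid point $t$ nearest in angle has $|\theta-t|\le C\tau\sqrt{t\bar t}$. Therefore
$$D(\theta\|t)\le\frac{(\theta-t)^2}{t\bar t}\le C\tau^2.\tag{8}$$

*Proof of the upper bound on $1-\gamma_K$.* Fix a small $\epsilon$, and let $\{p_j\}$ be an $\epsilon$-net of $[1/e,1-1/e]$ with $O(1/\epsilon)$ points. We build $O(\epsilon^{-3/2})$ metrics whose score is $C\epsilon$-faithful at every $(p_j,q)$. By (5), this proves the bound.

Put $T_j(\mu)=\mu_X(1)\ln p_j+\mu_X(0)\ln\bar p_j$. At the input $p_j$, $T_j$ equals $-h(p_j)$ and is strictly larger than every other $T_i$. So for any scores $L_j$ and small $\eta>0$, the score $\max_i(T_i+\eta L_i)$ reduces at the input $p_j$ to $-h(p_j)+\eta L_j$. Scores attached to a single input are described below for $p=p_j\le1/2$; for $p_j>1/2$, exchange the inputs. In them, $v$ stands for the affine function $\mu(1,1)-p_jq$.

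Let $M$ be a constant with $4M^{-1/3}\le z_0$. Cover $[0,1/2]$ by the strips $[Q/2,Q]$, for dyadic $Q\in[M\epsilon,1/2]$, and one end strip inside $[0,M\epsilon]$. Cover $[1/2,1]$ symmetrically by exchanging the outputs. We first build a score for a neighbourhood of each strip.

**Step 1: the end strip.** Let $q\le2M\epsilon$ and $z=v/q$. By (1),
$$q\varphi(z)\le I\le(1+C\epsilon)\,q\varphi(z).$$
It therefore suffices to find a maximum $\tilde f$ of affine functions that is $C\epsilon$-faithful to $\varphi$. The score $q\tilde f(v/q)$ is then a maximum of affine functions of $\mu$.

Apply Lemma 5 with $r=z_0^2/4$. For $H$, take the maximum of the tangents to $\varphi$ at the points $t-p$, where $t$ runs over the grid of mesh $\sqrt\epsilon$. By (8), $\varphi-C\epsilon\le H\le\varphi$.

For $L$, take $\max\{z,\tilde\chi(-z)\}$ with $Z=z_0/2$. On $\{\varphi\le2r\}$, this is within a factor $1+C\epsilon$ of the number $y\ge0$ with $\varphi(y)=\varphi(z)$. The derivative of $\ln\varphi(y)$ with respect to $\ln y$ is positive and bounded for $0<y\le z_0$. So $L$ is $C\epsilon$-faithful there.

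This uses $O(\epsilon^{-1/2})$ metrics per input. Joining the inputs through the $T_j$ gives $O(\epsilon^{-3/2})$ metrics.

**Step 2: a dyadic strip, high information.** Let $q\in[Q/4,3Q/2]$, and put
$$\zeta=(\epsilon/Q)^{1/3},\qquad r=Q\zeta^2 .$$
By (1), $I\asymp Q(\theta_1-\theta_0)^2$. So $I\ge r$ implies $|\theta_1-\theta_0|\ge c\zeta$.

We use a posteriori metrics, shared by all inputs. For $t_0,t_1\in(0,1)$, the metric with $d(1,y)=\ln t_y$ and $d(0,y)=\ln\bar t_y$ satisfies
$$\mathbb E_\mu d+h(p)=I-\bar q\,D(\theta_0\|t_0)-q\,D(\theta_1\|t_1).$$
Suppose $|\theta_1-\theta_0|\in[z/2,z]$, where $z\ge c\zeta$ is dyadic. Round $\theta_0$ to the grid of mesh $\sqrt{\epsilon Q}\,z$, and round $\theta_1$ to the grid of mesh $\sqrt\epsilon\,z$. By (8), the loss is $O(\epsilon Qz^2)=O(\epsilon I)$.

Each $t_0$ is paired with $O(\epsilon^{-1/2})$ values of $t_1$. For $z>1/20$, this is the size of the whole second grid. For $z\le1/20$, we have $|t_1-t_0|\le2z$, and both points lie in $[1/5,4/5]$, where the grid spacing is comparable to the mesh.

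Thus the scale $z$ uses $O(1/(\epsilon\sqrt Q\,z))$ metrics. Summing over $z$ gives a score $H_Q$ with
$$O\big(1/(\epsilon\sqrt Q\,\zeta)\big)=O\big(\epsilon^{-3/2}(\epsilon/Q)^{1/6}\big)\tag{9}$$
metrics. It satisfies $H_Q+h(p)\le I$ everywhere, and $H_Q+h(p)\ge(1-C\epsilon)I$ wherever $I\ge r$.

**Step 3: a dyadic strip, low information.** On $\{I\le2r\}$, (1) gives $|v|/q\le2\zeta$ and $|v|/\bar q\le2\zeta$. Take $Z=2\zeta$ in Lemma 4, and define
$$L_j=\max\{\bar q\,\tilde\chi(v/\bar q),\ q\,\tilde\chi(-v/q)\}.$$
This is a non-negative maximum of $O(\sqrt{\zeta/\epsilon})$ affine functions of $\mu$. Over all $j$, the count is again (9).

Let $u=\bar q\chi(v/\bar q)$ for $v\ge0$, and $u=q\chi(-v/q)$ for $v\le0$. Then $u\le L_j\le(1+C\epsilon)u$. Put $a=u/q$ and $b=u/\bar q$. These satisfy
$$a,b\le4\zeta,\qquad ab\le4r,\qquad q=\frac b{a+b}.$$
A given $u>0$ corresponds to $v=u\,\omega(b)$ or to $v=-u\,\omega(a)$. The two mutual informations are
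$$I_+(u)=q\,\varphi(a\omega(b))+\bar q\,\varphi(b),\qquad I_-(u)=q\,\varphi(a)+\bar q\,\varphi(b\omega(a)).$$
Both are of order $qa^2+\bar qb^2=ab$. For fixed $q$, the derivative of $\ln I_\pm$ with respect to $\ln u$ is positive and bounded, provided $z_0$ was chosen small enough.

The analytic function $\varphi(a\omega(b))-\varphi(a)$ is divisible by $a^2b$. By (6) and Lemma 4(b),
$$q\,[\varphi(a\omega(b))-\varphi(a)]=\frac{a^2b^2}{2p\bar p\,(a+b)}\Big[-2\kappa+3\kappa^2(a+b)+O((a+b)^2)\Big].$$
The explicit terms are symmetric in $a$ and $b$, so they cancel in $I_+-I_-$. Therefore
$$\frac{I_+(u)}{I_-(u)}=1+O(ab(a+b))=1+O(r\zeta)=1+O(\epsilon).$$

Now let $\mu,\mu'$ have the same marginals and lie in $\{I\le2r\}$. If $L_j(\mu')\ge L_j(\mu)$, then $u'\ge(1-C\epsilon)u$. The two properties of $I_\pm$ just shown give $I(\mu')\ge(1-C\epsilon)I(\mu)$. So $L_j$ is $C\epsilon$-faithful on this set.

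By Lemma 5, for small $\eta$ the score
$$\max\Big\{H_Q-r,\ \max_j(T_j+\eta L_j)\Big\}$$
is $C\epsilon$-faithful at every $(p_j,q)$ with $q\in[Q/4,3Q/2]$.

**Step 4: joining the strips.** Let $G_i$ be the score of the $i$-th strip. Take a convex piecewise affine function of $q$ whose breakpoints are the ends of the strips. Let $B_i(q)$ be its affine piece on strip $i$, and set
$$F=\max_i\,(B_i(q)+\eta'G_i).$$
For small $\eta'>0$, term $i$ can attain the maximum only when $q$ lies in the neighbourhood on which $G_i$ is faithful. So at each $(p_j,q)$, $F$ is a maximum of $C\epsilon$-faithful functions, and is itself $C\epsilon$-faithful.

The counts (9) form a geometric series over dyadic $Q\ge M\epsilon$. Together with Step 1, the total is $O(\epsilon^{-3/2})$. ∎

**Corollary 1.** There are $K$ fixed metrics that achieve $(1-CK^{-2/3})\,C(\mathcal S)$ on every compact set $\mathcal S$ of BMCs. No $K$ fixed metrics guarantee more than $(1-c/K)\,C(\mathcal S)$ on all such sets, whatever the codes.

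## V. Discussion

The two-metric theorem of [1] depends on the uniform input. A fixed decoder with $K$ metrics can serve at most $K-1$ input distributions on all very noisy channels, and this is why two metrics stop at 94.2%. At a non-uniform input, the channels of equal mutual information on the two sides of pure noise are no longer mirror images. Finitely many metrics can then only approximate the correspondence between them.

We have not determined the order of $1-\Gamma_K$, which Corollary 1 places between $K^{-1}$ and $K^{-2/3}$. The converses in Theorems 3 and 4 concern $\gamma_K$ only. They use the random coding rate and a single input distribution for all rates. A transmitter that knows $\mathcal S$ may instead vary the composition with the rate, or use a structured code. It remains open whether either option improves the exponent $2/3$.
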